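\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Fro}{\mathrm{F}}
\newcommand{\TOS}{\mathrm{TOS}}
\newcommand{\test}{\mathrm{test}}

\title{Why Does the Brain Data Scaling Law Hold?\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much mathematics does it take to price a neural recording in units of task labels? Lewis, Wang, Schwab and Pitkow obtained such a price from a scaling law for a two-stage estimator, which learns a subspace from brain data and then shrinks a task predictor toward it. Their derivation uses about twenty lemmas, two rounds of eigenspace perturbation, and separate estimates on good and bad events. We prove the entire law with four short lemmas. The learned subspace is read off from one normal equation, and the task risk from one resolvent identity. Both identities hold however large the noise is, so H\"older's inequality controls every remainder. The resulting error bound is sharper than the original and is uniform in the regularization strength. The optimal regularization, the exchange rate between brain and task samples, and the value of brain data under test shift then follow from a single quadratic.
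\end{abstract}

\section{Introduction}
Neural recordings can serve as a training signal for machine learning, and several experiments have found small gains from using them as a regularizer \cite{li,federer}. Lewis, Wang, Schwab and Pitkow \cite{lewis} proposed a linear gaussian model in which this gain can be calculated. Their main theorem, the total scaling law \cite[Theorem~2]{lewis}, expands the test error jointly in the number $n_B$ of brain samples and the number $n_T$ of task samples. With the regularizer tuned, brain data lowers the error by an amount of order $n_T^{-2}$, which is what a bounded number of extra labels would achieve \cite[Theorems~3 and~4]{lewis}.

Much of their proof concerns the subspace learned from the recordings. The least squares solution is whitened, truncated by a singular value decomposition, and unwhitened. The subspace is followed through these steps by two applications of an eigenspace perturbation theorem \cite{jirak}. Each application contributes a fluctuation of the input covariance, and at the end the two contributions cancel. Because the expansions require small noise, each expectation also needs an argument on the event that the noise is large.

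In this paper we avoid solving for the subspace. We use the equation that its optimizer satisfies, from which the input covariance can be divided out at the start. We treat the task stage with an exact identity as well. The proof needs no eigenspace perturbation, expansion of matrix square roots, tail bounds, or splitting into events. It recovers every term of the law under the original hypotheses and invokes no result of \cite{lewis}. Appendix~\ref{app:proofs} contains all the details.

\section{Related Work}
\textbf{Brain Distillation.} The model, the estimator and the scaling formulas are due to \cite{lewis}, whose proof is the only earlier one we know. We keep their plan of conditioning on the first stage and their gaussian moment calculations. We also reuse two of their ideas: a reflection symmetry that removes the off-diagonal blocks of the mean projector (their Lemma~5), and the use of idempotence to find its diagonal blocks (their Lemma~4). Our contribution is the way the two stages are expanded and their remainders bounded.

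\textbf{Learned Subspaces.} The first stage is reduced-rank regression \cite{anderson51,izenman}, whose limit distribution is classical \cite{anderson99}. A limit distribution at scale $n_B^{-1/2}$ does not give the expectations of order $n_B^{-1}$ needed here. Bounding the error by comparing the fitted loss with the loss at the truth is standard; see \cite{bunea}, and \cite{du} for transfer to a new task. Golub and Pereyra \cite{golub} differentiate a projector using idempotence and its action on the spanning matrix, and the last step of our Lemma~\ref{lem:linear} is a finite-difference form of their argument. The bias of noisy singular projectors is studied in \cite{koltchinskii}, and general asymptotics for pretraining followed by regression in \cite{tinati}.

\textbf{Scaling Laws.} The second stage is a generalized ridge regression \cite{hoerl}. Approximating moments by expanding an inverse matrix goes back at least to Nagar \cite{nagar}, and was applied to regression with prior information in \cite{nagarkakwani}. Resolvents are a standard tool for ridge risk under random design \cite{dobriban,mourtada}. A recent fixed-dimension approximation \cite{olea} treats coefficients within order $n^{-1/2}$ of the shrinkage target. In the present problem the target is a learned subspace, and the misalignment need not vanish.

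\section{Problem Setup}\label{sec:setup}
\textbf{Generative Model.} We work in the model of \cite{lewis}, writing $d$ for their $d_x$ and $k$ for their $d_{\ell_{H^*}}$, and dropping the stars on true parameters. An input $x$, a recording $r$ and a label $y$ satisfy
\[
x\sim N(0,I_d),\qquad r=H^\top(A^\top x+\eta_\ell)+\eta_r,\qquad y=\beta^\top x+\eta_y .
\]
The noises are centered gaussians with covariances $\Sigma_\ell$, $\sigma_r^2I$ and $\sigma_y^2$, independent of $x$ and of one another. The matrix $A\in\R^{d\times k}$ has orthonormal columns, $H\in\R^{k\times d_r}$ has rank $k$, and $p=d-k\ge1$. The learner receives $n_B$ pairs $(x,r)$ and $n_T$ pairs $(x,y)$, all independent. Set
\[
P=AA^\top,\qquad Q=I-P,\qquad u=Q\beta,\qquad m=\|u\|,
\]
so that $m$ is the misalignment between brain and task. The brain noise enters the results through
\[
\Omega=A\big(\Sigma_\ell+\sigma_r^2(HH^\top)^{-1}\big)A^\top,
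\qquad
\delta=\beta^\top\Omega\beta-\frac{m^2}{p}\Tr\Omega .
\]
The matrix $\Omega$ is called $\Sigma_{est}$ in \cite{lewis}. All of these parameters stay fixed as the sample sizes grow.

\textbf{Evaluation Setup.} For test input covariance $\Sigma$ and test noise variance $\sigma_\test^2$, an estimator $\hat\beta$ has risk
\[
\varepsilon_\Sigma=\sigma_\test^2+\E\big[(\hat\beta-\beta)^\top\Sigma(\hat\beta-\beta)\big].
\]
We call $\Sigma$ \emph{block diagonal} if $P\Sigma Q=0$. This is the test structure used in \cite{lewis}, and it includes $\Sigma=I$.

\textbf{Exchange Rate.} Least squares on task data alone has risk
\begin{equation}\label{eq:tos}
\varepsilon^\TOS_\Sigma(n_T)=\sigma_\test^2+\frac{\sigma_y^2\Tr\Sigma}{n_T-d-1},
\end{equation}
which we regard as a function of real $n_T>d+1$. If an estimator using brain data has risk $\varepsilon_\Sigma$, the \emph{value} $v_\Sigma$ of that data is defined by $\varepsilon^\TOS_\Sigma(n_T+v_\Sigma)=\varepsilon_\Sigma$. The \emph{exchange rate} is $\rho=v_I/n_B$.

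\section{Results}
\textbf{Overview.} The results concern the two-stage estimator of Section~\ref{sec:methods} with penalty $\lambda\ge0$. Put
\[
\alpha=\frac1{1+\lambda},\qquad t=1-\alpha,\qquad
\tau=\Tr(\Sigma P)+\alpha^2\Tr(\Sigma Q),\qquad
\kappa=\Tr(\Sigma Q)\Tr\Omega-p\Tr(\Sigma\Omega),
\]
\[
\gamma_\Sigma=u^\top\Sigma u+\frac{m^2\Tr(\Sigma\Omega)-2\,u^\top\Sigma u\,\Tr\Omega+\beta^\top\Omega\beta\,\Tr(\Sigma Q)}{n_B}.
\]
For $\Sigma=I$ these reduce to $\tau=k+\alpha^2p$, $\kappa=0$ and $\gamma_I=m^2+p\delta/n_B$.

\textbf{Scaling laws.} For block diagonal $\Sigma$ we prove (Theorem~\ref{thm:total})
\begin{equation}\label{eq:law}
\begin{aligned}
\varepsilon_\Sigma(n_B,n_T,\lambda)={}&\sigma_\test^2
+t^2\gamma_\Sigma\Big(1+\frac{2\alpha(k+\alpha p)+3\alpha^2}{n_T}\Big)
+\frac{\sigma_y^2}{n_T-d-1}\Big(\tau+\frac{(1-\alpha^2)\kappa}{n_B}\Big)\\
&+\frac{t^2}{n_T}\Big(\gamma_I\tau+\frac{(1-\alpha^2)m^2\kappa}{n_B}\Big)+\mathcal R,
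\end{aligned}
\end{equation}
where, with a single constant $C$ for all $\lambda\ge0$,
\begin{equation}\label{eq:rem}
|\mathcal R|\le C\bigg(\frac{t^2}{n_B^{3/2}}+\frac{t}{n_B^{3/2}n_T}+\frac{t^2}{n_T^{3/2}}+\frac{t}{n_T^2}\bigg).
\end{equation}
The explicit terms in \eqref{eq:law} are exactly those of \cite[Theorem~2]{lewis}. Since $t\le\lambda$ and $t\le1-\alpha^2$, the four terms in \eqref{eq:rem} are respectively
\[
o\Big(\frac{\lambda^2}{n_B}\Big),\qquad o\Big(\frac{1-\alpha^2}{n_Bn_T}\Big),\qquad
o\Big(\frac{\lambda^2}{n_T}\Big),\qquad o\Big(\frac{\lambda}{n_T}\Big).
\]
Each of these appears in the remainder stated there, so that theorem follows in full.

\textbf{Exchange rate and value.} Suppose $m,\sigma_y>0$, and let $g$ be the mean squared distance from $\beta$ to the learned subspace. It satisfies $g=\gamma_I+O(n_B^{-3/2})$. Uniformly over $n_B\ge d$, and so in particular for fixed $n_B$, we show (Theorem~\ref{thm:lambda})
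\begin{equation}\label{eq:opt}
\inf_{\lambda\ge0}\varepsilon_I(n_B,n_T,\lambda)=\varepsilon_I^\TOS(n_T)-\frac{\sigma_y^4p^2}{g\,n_T^2}+O(n_T^{-3}).
\end{equation}
The corresponding value and exchange rate are (Theorem~\ref{thm:value})
\begin{equation}\label{eq:rate}
v_I=\frac{\sigma_y^2p^2}{d\,g}+O(n_T^{-1}),\qquad
\rho=\frac pd\cdot\frac{\sigma_y^2}{n_Bm^2/p+\delta+O(n_B^{-1/2})}+O\Big(\frac1{n_Bn_T}\Big).
\end{equation}
These are Theorems~3 and~4 of \cite{lewis}, with rates in place of their $o(\cdot)$ terms. Theorem~\ref{thm:value} also gives the value under a shifted test covariance.

\section{Methods}\label{sec:methods}
Both estimators and their names come from \cite{lewis}. Samples are stacked as rows of $(X^{(B)},R)$ and $(X^{(T)},y)$.

\textbf{Task Only Student (TOS).} This baseline regresses $y$ on $X^{(T)}$ without a penalty. Its risk \eqref{eq:tos} is immediate from Lemma~\ref{lem:gauss}.

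\textbf{Brain Encoding Foundation Student (BEFS).} The first stage chooses $\hat A\in\R^{d\times k}$ and $\hat H\in\R^{k\times d_r}$ to minimize $\|R-X^{(B)}\hat A\hat H\|_\Fro^2$. Let $\hat P$ be the orthogonal projector onto the column space of $\hat A$, and let $\hat Q=I-\hat P$. The second stage returns
\[
\hat\beta=\operatorname*{argmin}_{w\in\R^d}\ \frac1{n_T}\|y-X^{(T)}w\|^2+\lambda\|\hat Qw\|^2 .
\]

\textbf{Interpretation.} Let $Z$ be the part of the unconstrained least squares fit that the rank constraint discards, and let $S$ be the sample covariance of the brain inputs. The normal equation for $\hat A$ is $SZ\hat H^\top=0$. Since $S$ is invertible, the rows of $Z$ are orthogonal to those of $\hat H$, whatever $S$ may be. To first order, the rank constraint therefore leaves the fit unchanged along the recording directions that carry signal. Those directions determine the learned subspace, which explains the cancellation found in \cite{lewis}.

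\section{Discussion}
The scaling law needs only two exact identities, one symmetry and elementary gaussian moments. The shorter argument also gives more. Its remainder stays bounded as $\lambda\to\infty$, so the optimal schedule can be compared directly with all penalties. It also shows what changes when the test covariance is not block diagonal: two further terms appear, which we compute after Theorem~\ref{thm:total}.

Like the original, our theorem is a fixed-dimension result, and its constants are not meant to certify accuracy when $d$ is comparable to a sample size. We do not revisit the budget allocation results or the simulations of \cite{lewis}.

\appendix
\section*{Appendix}
\section{Proofs}\label{app:proofs}

\subsection{Notation}
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_\Fro$ the Frobenius norm, and $\dagger$ the pseudoinverse.
\item $D=\hat P-P$ is the error of the learned projector, and $b=\hat Q\beta=u-D\beta$ is the part of the task that it misses.
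\item $J=(I+\lambda\hat Q)^{-1}=\hat P+\alpha\hat Q=I-t\hat Q$.
\item For a random matrix $Y$, we write $Y=O_*(a_n)$ if for every $q\ge1$ there are $C_q,n_q$ such that $(\E\|Y\|^q)^{1/q}\le C_qa_n$ for $n\ge n_q$. By H\"older's inequality,
\[
O_*(a_n)\,O_*(a_n')=O_*(a_na_n'),\qquad \E[O_*(a_n)]=O(a_n).
\]
No independence is needed for these rules.
\item Constants and sample size thresholds depend only on the model parameters and $\Sigma$. They do not depend on $\lambda$, nor on $\hat P$ when we condition on it.
\end{itemize}

\subsection{BEFS Scaling Law}
Lemma~\ref{lem:gauss} collects the gaussian facts. Lemma~\ref{lem:linear} linearizes $D$, and Lemma~\ref{lem:moments} computes three of its moments. Lemma~\ref{lem:task} gives the risk for a fixed subspace. Substituting the three moments into that risk yields Theorem~\ref{thm:total}.

\subsection{General}
\begin{lemma}[Gaussian moments]\label{lem:gauss}
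Let $X\in\R^{n\times d}$ have independent standard normal entries. Let $\Xi$ be independent of $X$, with $n$ independent $N(0,\Gamma)$ rows. Put
\[
S=X^\top X/n,\qquad G=S-I,\qquad \Delta=S^{-1}X^\top\Xi/n .
\]
Then $G$ and $\Delta$ are $O_*(n^{-1/2})$, while $S$ and $S^{-1}$ are $O_*(1)$. Given $X$, the matrix $\Delta$ is a centered gaussian with $\E[\Delta_{ia}\Delta_{jc}\mid X]=(S^{-1})_{ij}\Gamma_{ac}/n$. For fixed symmetric $F$ and $n>d+1$,
\[
\E G=0,\qquad \E[GFG]=\frac{F+(\Tr F)I}{n},\qquad \E S^{-1}=\frac{n}{n-d-1}I .
\]
\end{lemma}

\begin{proof}
Each entry of $G$ or $X^\top\Xi/n$ is an average of $n$ i.i.d.\ centered variables with all moments finite. In its $2j$th moment, only the $O(n^j)$ products in which no sample index occurs exactly once survive. Hence both matrices are $O_*(n^{-1/2})$.

The number $n/(S^{-1})_{ii}$ is the squared distance from column $i$ of $X$ to the span of the other columns, so it is $\chi^2_\nu$ with $\nu=n-d+1$. For $\nu>2j$ we have $\E(\chi^2_\nu)^{-j}=\prod_{l=1}^j(\nu-2l)^{-1}$. This gives $\|S^{-1}\|\le\Tr S^{-1}=O_*(1)$, hence the bound on $\Delta$, and also the diagonal of $\E S^{-1}$. Changing the sign of one column of $X$ shows that the off-diagonal means vanish.

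The conditional law of $\Delta$ follows from its linearity in $\Xi$. Finally, $\E[GFG]=(\E[xx^\top Fxx^\top]-F)/n$, and the gaussian fourth moment is $\E[xx^\top Fxx^\top]=2F+(\Tr F)I$.
\end{proof}

\subsection{BEFS -- 1st Stage}
In this subsection $n=n_B\ge d$, $X=X^{(B)}$, $B=AH$ and $\hat B=\hat A\hat H$. Then $R=XB+\Xi$ with $\Gamma=H^\top\Sigma_\ell H+\sigma_r^2I$, and we take $S$ and $\Delta$ from Lemma~\ref{lem:gauss}. The pseudoinverse $B^\dagger=B^\top(BB^\top)^\dagger=H^\top(HH^\top)^{-1}A^\top$ satisfies
\[
BB^\dagger=P,\qquad B^\dagger P=B^\dagger,\qquad (B^\dagger)^\top\Gamma B^\dagger=\Omega .
\]
The unconstrained least squares fit is $B+\Delta$. By Pythagoras, $\hat B$ therefore minimizes
\begin{equation}\label{eq:loss}
\|S^{1/2}(B+\Delta-B')\|_\Fro^2\qquad\text{over all }B'\text{ of rank at most }k .
\end{equation}
Almost surely this minimizer is unique and has rank $k$, so $\hat P$ is well defined.\footnote{A matrix whose $k$th singular value exceeds the next one (zero if there is none) has a unique Frobenius-nearest matrix of rank at most $k$, and that matrix has rank $k$ \cite{eckart}. If $\sigma_r>0$, then $S^{1/2}(B+\Delta)$ has a density given $X$, so its singular values are almost surely distinct and nonzero. If $\sigma_r=0$, then $B+\Delta=(A+\Delta')H$ with $\Delta'$ a centered gaussian given $X$. This already has rank $k$ almost surely, because $\det(I+A^\top\Delta')$ is a polynomial in standard gaussians that equals $1$ at the origin.}

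\begin{lemma}[The learned projector]\label{lem:linear}
Let $L=Q\Delta B^\dagger$. Then $D=L+L^\top+O_*(n^{-1})$.
\end{lemma}

\begin{proof}
Put $Z=B+\Delta-\hat B$. Comparing $\hat B$ with the candidate $B$ in \eqref{eq:loss} gives
\begin{equation}\label{eq:Z}
\|Z\|_\Fro\le\big(\|S\|\,\|S^{-1}\|\big)^{1/2}\|\Delta\|_\Fro=O_*(n^{-1/2}).
\end{equation}
The normal equation for $\hat A$ is $SZ\hat H^\top=0$, so $Z\hat B^\top=0$. Thus $ZB^\top=Z(Z-\Delta)^\top$, and consequently $ZB^\dagger=O_*(n^{-1})$.

Since $\hat Q\hat B=0$,
\begin{equation}\label{eq:DP}
DP=-\hat QBB^\dagger=\hat Q(\Delta-Z)B^\dagger .
\end{equation}
Both projectors have rank $k$, so
\begin{equation}\label{eq:Dnorm}
\|D\|_\Fro^2=2k-2\Tr(P\hat P)=2\|DP\|_\Fro^2 .
\end{equation}
Hence $D=O_*(n^{-1/2})$. Substituting $\hat Q=Q-D$ in \eqref{eq:DP} now gives $DP=L+O_*(n^{-1})$. The lemma follows because $(P+D)^2=P+D$ reads
\begin{equation}\label{eq:idem}
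D=DP+PD+D^2,
\end{equation}
and $PD=(DP)^\top$.
\end{proof}

\begin{lemma}[First stage scaling]\label{lem:moments}
Let $\Sigma$ be block diagonal. Up to errors $O(n^{-3/2})$,
\[
\E[b^\top\Sigma b]=\gamma_\Sigma,\qquad
\E\Tr(\Sigma D)=\frac\kappa n,\qquad
\E\big[\|b\|^2\Tr(\Sigma D)\big]=\frac{m^2\kappa}{n}.
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:gauss} gives $\E[L_{ia}L_{jc}]=Q_{ij}\Omega_{ac}/(n-d-1)$. So for fixed symmetric $F$,
\begin{equation}\label{eq:LL}
\E[LFL^\top]=\frac{\Tr(F\Omega)}{n}\,Q+O(n^{-2}),\qquad
\E[L^\top FL]=\frac{\Tr(FQ)}{n}\,\Omega+O(n^{-2}).
\end{equation}
Let $D_0=PDP+QDQ$ be the block diagonal part of $D$. By \eqref{eq:idem}, Lemma~\ref{lem:linear} and $L=QLP$,
\[
D_0=QD^2Q-PD^2P=LL^\top-L^\top L+O_*(n^{-3/2}).
\]
The reflection $T=P-Q$ satisfies $TB=B$, so $(XT,R)$ has the same law as $(X,R)$. Replacing $X$ by $XT$ turns $\hat B$ into $T\hat B$, and hence $D$ into $TDT=2D_0-D$. Therefore
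\begin{equation}\label{eq:ED}
\E D=\E D_0=\frac{(\Tr\Omega)\,Q-p\,\Omega}{n}+O(n^{-3/2}).
\end{equation}
Taking the trace against $\Sigma$ proves the second claim. The third follows from it, because $\Tr(\Sigma D)=\Tr(\Sigma D_0)=O_*(n^{-1})$ and $\|b\|^2=m^2+O_*(n^{-1/2})$.

For the first claim, expand $b=u-D\beta$:
\[
\E[b^\top\Sigma b]=u^\top\Sigma u-2u^\top\Sigma(\E D)\beta+\beta^\top\E[D\Sigma D]\beta .
\]
As $P\Sigma Q=0$, we have $u^\top\Sigma\Omega=0$ and $D\Sigma D=L\Sigma L^\top+L^\top\Sigma L+O_*(n^{-3/2})$. Up to $O(n^{-3/2})$, the middle term is then $-2u^\top\Sigma u\,\Tr\Omega/n$ by \eqref{eq:ED}. By \eqref{eq:LL}, the last is $\big(m^2\Tr(\Sigma\Omega)+\beta^\top\Omega\beta\,\Tr(\Sigma Q)\big)/n$. The sum is $\gamma_\Sigma$.
\end{proof}

\subsection{BEFS -- 2nd Stage}
Now $n=n_T$ and $X=X^{(T)}$. We take $S$, $G$ and $\Delta$ from Lemma~\ref{lem:gauss}, with $\Xi=y-X\beta$ and $\Gamma=\sigma_y^2$. They are independent of $\hat P$.

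\begin{lemma}[Second stage scaling]\label{lem:task}
For any test covariance $\Sigma$, uniformly in $\lambda\ge0$ and $\hat P$,
\begin{align*}
\E\big[(\hat\beta-\beta)^\top\Sigma(\hat\beta-\beta)\mid\hat P\big]
={}&t^2\,b^\top\Sigma b\,\Big(1+\frac{2\alpha\Tr J+3\alpha^2}{n}\Big)\\
&+\Big(\frac{\sigma_y^2}{n-d-1}+\frac{t^2\|b\|^2}{n}\Big)\Tr(J\Sigma J)
+O\Big(\frac{t^2}{n^{3/2}}+\frac t{n^2}\Big).
\end{align*}
\end{lemma}

\begin{proof}
Fix $\hat P$ and put $M=(S+\lambda\hat Q)^{-1}$. For every $\lambda$ we have $\|J\|\le1$ and $\|M\|\le\|S^{-1}\|=O_*(1)$. Substituting the resolvent identity $M=(I-MG)J$ into itself gives
\[
M=J-JGJ+MGJGJ=J-JGJ+O_*(n^{-1}).
\]
The estimator is $\hat\beta=W(\beta+\Delta)$ with $W=MS$. Since $\lambda J\hat Q=t\hat Q$, the same identity gives
\[
W=I-\lambda M\hat Q=I-t(I-MG)\hat Q .
\]
Given $X$, the error $\hat\beta-\beta$ has mean $(W-I)\beta$ and covariance $\sigma_y^2WS^{-1}W^\top/n$. We average their contributions in turn.

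\emph{Bias.} We have $(W-I)\beta=-t\big(b-JGb+JGJGb+O_*(n^{-3/2})\big)$. As $\E G=0$, its contribution is $t^2$ times
\[
b^\top\Sigma b+b^\top\E[GJ\Sigma JG]\,b+2\,b^\top\Sigma J\,\E[GJG]\,b+O(n^{-3/2}).
\]
By Lemma~\ref{lem:gauss} and $Jb=\alpha b$, the second and third terms equal
\[
\frac{\alpha^2\,b^\top\Sigma b+\|b\|^2\Tr(J\Sigma J)}{n}
\qquad\text{and}\qquad
\frac{2(\alpha^2+\alpha\Tr J)\,b^\top\Sigma b}{n}.
\]

\emph{Variance.} We have $W=J+tJG\hat Q+O_*(t/n)$ and $S^{-1}=I-S^{-1}G=I+O_*(n^{-1/2})$. Since $t\le1$,
\[
WS^{-1}W^\top=JS^{-1}J+tJ(G\hat Q+\hat QG)J+O_*(t/n).
\]
The middle term has mean zero, so the contribution is $\sigma_y^2\Tr(J\Sigma J)/(n-d-1)+O(t/n^2)$.
\end{proof}

\begin{theorem}[Total Scaling Law]\label{thm:total}
In the model of Section~\ref{sec:setup}, let $\Sigma$ be block diagonal. There are $C$ and $n_0$, depending only on the model parameters and $\Sigma$, such that \eqref{eq:law} and \eqref{eq:rem} hold for all $n_B,n_T\ge n_0$ and all $\lambda\ge0$.
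\end{theorem}

\begin{proof}
We have $\Tr J=k+\alpha p$. Also $J^2=\alpha^2I+(1-\alpha^2)\hat P$, so
\[
\Tr(J\Sigma J)=\tau+(1-\alpha^2)\Tr(\Sigma D).
\]
Insert these into Lemma~\ref{lem:task} and average over $\hat P$ using Lemma~\ref{lem:moments}. The case $\Sigma=I$ of that lemma supplies $\E\|b\|^2$. The explicit terms are those of \eqref{eq:law}. The averaging adds an error $O\big((t^2+(1-\alpha^2)/n_T)\,n_B^{-3/2}\big)$, and $1-\alpha^2\le2t$ gives \eqref{eq:rem}.
\end{proof}

This completes the proof of the main theorem. The rest of the appendix draws consequences.

\begin{remark}[Arbitrary test covariance]
Drop the block assumption and put $\xi=u^\top\Sigma\Omega\beta$. Equation \eqref{eq:ED} and Lemma~\ref{lem:task} are unaffected. The covariance of $L$ gives
\[
\E[\beta^\top L\Sigma L\beta]=\E[\beta^\top L\beta\,\Tr(\Sigma L)]=\frac{\xi}{n_B-d-1}.
\]
The first moment in Lemma~\ref{lem:moments} thus gains $2p\xi/n_B$ from $\E D$ and $2\xi/n_B$ from $\E[D\Sigma D]$. Since $\|b\|^2=m^2-\beta^\top D\beta$, the third gains $-4\xi/n_B$. Theorem~\ref{thm:total} therefore holds for every $\Sigma$ once $\gamma_\Sigma$ is replaced by $\gamma_\Sigma+2(p+1)\xi/n_B$ and $m^2\kappa$ by $m^2\kappa-4\xi$.
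\end{remark}

\subsection{Optimal BEFS \texorpdfstring{$\lambda$}{lambda} Schedule}
Keep $n=n_T$. Define $g_\Sigma=\E[b^\top\Sigma b]$ and $h_\Sigma=\E\Tr(\Sigma\hat Q)$, so that $g_I=g$ and $h_I=p$. Lemma~\ref{lem:task} and $J^2=I-(2t-t^2)\hat Q$ give, for any $\Sigma$ and uniformly in $\lambda\ge0$ and $n_B\ge d$,
\begin{equation}\label{eq:quad}
\varepsilon_\Sigma(n_B,n,\lambda)-\varepsilon_\Sigma^\TOS(n)
=g_\Sigma t^2-\frac{2\sigma_y^2h_\Sigma}{n}\,t+O\Big(\frac{t^2}n+\frac t{n^2}\Big).
\end{equation}

\begin{theorem}[Optimal schedule]\label{thm:lambda}
Let $m,\sigma_y>0$. Then $\inf_{n_B\ge d}g>0$, and \eqref{eq:opt} holds uniformly in $n_B\ge d$. The penalty
\[
\lambda_*=\frac{\sigma_y^2p}{g\,n}
\]
attains the infimum in \eqref{eq:opt} up to $O(n^{-3})$. A schedule attains it up to $o(n^{-2})$ if and only if $\lambda=\lambda_*+o(n^{-1})$.
\end{theorem}

\begin{proof}
Fix $n_B\ge d$ and condition on $X^{(B)}$. By \eqref{eq:Z}--\eqref{eq:Dnorm}, $\|D\|$ is at most a constant times the norm of a centered gaussian matrix, so it is arbitrarily small with positive probability. Hence $\|b\|\ge m/2$ with positive probability, and $g>0$. Lemma~\ref{lem:moments} gives $g\to m^2$ as $n_B\to\infty$. Thus $g_0\le g\le\|\beta\|^2$ for some $g_0>0$ and all $n_B\ge d$.

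Let $f(\lambda)$ be the left side of \eqref{eq:quad} for $\Sigma=I$. For large $n$ we have $f\ge g_0t^2/2-C_1t/n$. So $f>0$ whenever $t>C_2/n$, where we may take $C_2\ge\sigma_y^2p/g_0$. The remaining range $t\le C_2/n$ contains the penalty $\lambda_*$. In that range $t=\lambda+O(n^{-2})$, and \eqref{eq:quad} becomes
\[
f(\lambda)=g(\lambda-\lambda_*)^2-\frac{\sigma_y^4p^2}{g\,n^2}+O(n^{-3}).
\]
The remaining claims can be read off from this formula.
\end{proof}

\subsection{Exchange Rate and Robustness}
\begin{theorem}[Value of brain data]\label{thm:value}
Let $m,\sigma_y>0$, and let $\Sigma\ne0$ be any test covariance. At $\lambda=\lambda_*$, uniformly in $n_B\ge d$,
\begin{equation}\label{eq:value}
v_\Sigma=\frac{\sigma_y^2p^2}{g\Tr\Sigma}\Big(\frac{2h_\Sigma}{p}-\frac{g_\Sigma}{g}\Big)+O(n_T^{-1}).
\end{equation}
For $\Sigma=I$, equation \eqref{eq:rate} holds both at $\lambda_*$ and for the optimal risk \eqref{eq:opt}.
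\end{theorem}

\begin{proof}
Call the leading term of \eqref{eq:value} $s$. It is bounded because $g\ge g_0$. At $\lambda_*$, the right side of \eqref{eq:quad} equals $-\sigma_y^2\Tr(\Sigma)\,s/n^2+O(n^{-3})$. With $\nu=n-d-1$, the definition of the value becomes
\[
\frac1{\nu+v_\Sigma}=\frac1\nu\Big(1-\frac s\nu+O(\nu^{-2})\Big).
\]
Taking reciprocals gives $v_\Sigma=s+O(n^{-1})$. For $\Sigma=I$, passing to the optimal risk changes only the $O(n^{-3})$ term. The formula for $\rho$ follows from $n_Bg=n_Bm^2+p\delta+O(n_B^{-1/2})$, which is Lemma~\ref{lem:moments} with $\Sigma=I$.
\end{proof}

For block diagonal $\Sigma$, Lemma~\ref{lem:moments} makes \eqref{eq:value} explicit: up to $O(n_B^{-3/2})$, we have $g_\Sigma=\gamma_\Sigma$ and $h_\Sigma=\Tr(\Sigma Q)-\kappa/n_B$. In particular, as both sample sizes grow, $v_P\to0$ and $v_Q\to\sigma_y^2p/m^2$. These are the limits found in \cite{lewis} for test inputs inside and orthogonal to the brain subspace.

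\end{document}
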